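# When the predictor undoes the corrector: lower bounds for corrector-predictor methods in the narrow neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the first order corrector-predictor method of Gurtuna, Petra, Potra, Shevchenko and Vancea attains its iteration bound. Fix any radius of the Euclidean neighborhood. For all $\kappa\ge0$, all sufficiently large $n$ and all $1\le L\le\sqrt n$, there is a $P_*(\kappa)$ horizontal linear complementarity problem, and a point on its central path, from which the method needs $\Omega((1+\kappa)\sqrt nL)$ iterations to reduce the gap by the factor $e^{-L}$. The same reduction can be achieved inside the neighborhood with $O(\sqrt nL\log(2+\kappa))$ line segments. We also show that neither half of the sufficiency assumption can be dropped. On a row sufficient problem and on a column sufficient problem, both of dimension four, the method needs $e^{\Theta(L)}$ iterations from a suitable starting point. Its variants of order $m\ge2$ with $\sigma=0$ need $\Theta(L^{(m+1)/(m-1)})$ iterations on such problems.

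**Keywords** Linear complementarity · Interior-point · Handicap · Lower bounds

## 1 Introduction

In this paper we determine the worst-case behavior of a descendant of the Mizuno-Todd-Ye (MTY) method [11]. Miao [10] carried MTY over to the $P_*(\kappa)$ problems of Kojima et al. [8], with $O((1+\kappa)\sqrt nL)$ iterations. By a theorem of Väliaho [15], these are the sufficient problems of [2]. The least admissible $\kappa$, the handicap, can be exponential in the size of the data [3], and Miao's method needs a bound for it as input. Gurtuna et al. [7] obtained the same complexity without this input. Their corrector minimizes the proximity measure by an exact line search, and their predictor then moves to the boundary of the neighborhood.

Linear dependence on $\kappa$ is not intrinsic to the problem class. Ma, Végh and Vladu [9] recently showed, through a new analysis of Newton steps, that $O(n^{9/8}\sqrt{1+\kappa})$ of them reduce the gap by a constant factor. E.-Nagy and Végh [6] showed that $\kappa$ can be replaced by its best value under diagonal scaling, at a polynomial cost. One may therefore suspect that the factor $1+\kappa$ in [7] is an artifact of the proof.

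The closest lower bounds known to us concern linear programming. Todd and Ye [14] obtained $\Omega(n^{1/3})$ iterations for long-step methods. Deza, Nematollahi and Terlaky [5] bent the central path by repeating constraints, and Mut and Terlaky [12] used this device to obtain $n^{1/2-\epsilon}$ iterations per constant reduction for a variant of MTY. We borrow the device of repetition. Allamigeon et al. [1] bounded from below the number of segments of any polygonal line near the central path.

We prove that the bound of [7] is sharp in $\kappa$, $n$ and $L$ simultaneously, for $1\le L\le\sqrt n$ and $n$ above an absolute constant. In particular, no bound sublinear in $\kappa$ holds for this method, whatever its dependence on $n$ and $L$. Our problems become monotone after a diagonal scaling, and the length of their central paths grows only logarithmically with $\kappa$. The delay comes from the two line searches. It is classical that a line search on a residual norm can force short Newton steps (see [4]). Here, in addition, the predictor reverses the corrector to first order, so the iterates stay almost still for $\Omega(\kappa)$ iterations. We arrange for this to happen $\Omega(\sqrt nL)$ times in one run.

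Since the methods of [7] do not use $\kappa$, they can also be run on problems that are only row sufficient or only column sufficient. In the last section we show that they can then lose linear convergence.

Throughout, $L$ is the logarithm of the gap reduction and the data are real numbers. The starting point in the main theorem is obtained by a continuity argument, and we do not claim that it is typical. We prove nothing about the higher order methods with $\sigma=1$.

**Conventions** Operations on vectors are componentwise, $e$ is the vector of ones, and $e_i$ is a unit vector. The letters $c,C$ denote positive constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

## 2 The problem and the corrector-predictor method

The horizontal linear complementarity problem (HLCP) asks for $z=(x,s)\in\mathbb R^{2n}$ with
$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0. \tag{1}$$
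A *direction* is a pair $w=(u,v)$ with $Qu+Rv=0$. The problem is $P_*(\kappa)$ if every direction satisfies
$$\sum_i u_iv_i+4\kappa\sum_i\max\{u_iv_i,0\}\ge0, \tag{2}$$
and it is monotone if this holds with $\kappa=0$. It is column sufficient if $uv\le0$ implies $uv=0$ for directions. It is row sufficient if $(Q^Ty)(R^Ty)\ge0$ implies $(Q^Ty)(R^Ty)=0$.

We use two standard facts about $P_*(\kappa)$ problems [7, 8, 13].

- For every $z>0$ and every $g$, exactly one direction satisfies $su+xv=g$.
- If a strictly feasible point exists, then for every $g>0$ exactly one strictly feasible point satisfies $xs=g$, and it depends smoothly on $g$.

The points with $xs=\tau e$ form the central path. The *residual* of a strictly feasible pair $(z,\tau)$ is $r=xs/\tau-e$. The neighborhood of radius $\beta\in(0,1)$ is defined by $\|r\|\le\beta$, in the Euclidean norm.

**Algorithm 1** ([7, Algorithm 2]) Start in the neighborhood, with $\tau=x^Ts/n$, and repeat the following steps.

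*Corrector.* Find the direction $w$ with $su+xv=\tau e-xs$. The residual of $(z+\theta w,\tau)$ is
$$r(\theta)=(1-\theta)r+\theta^2q,\qquad q=uv/\tau. \tag{3}$$
Let $\bar\theta$ minimize $\|r(\theta)\|$, and set $\bar z=z+\bar\theta w$, $\bar r=r(\bar\theta)$.

*Predictor.* Find the direction $\bar w$ with $\bar s\bar u+\bar x\bar v=-\bar x\bar s$. The residual of $(\bar z+\theta\bar w,(1-\theta)\tau)$ is
$$\bar r+\frac{\theta^2}{1-\theta}\,\bar q,\qquad \bar q=\bar u\bar v/\tau. \tag{4}$$
Take the longest step $\theta^+$ that stays in the neighborhood, and call the result $(z^+,\tau^+)$.

By [7, Corollary 1], for $L\ge1$ at most $C(\beta)(1+\kappa)\sqrt nL$ iterations reduce $x^Ts$ by the factor $e^{-L}$.

The next lemma specifies which minimizer is meant. All our results remain valid, with the same proofs, if the line search is restricted to $[0,1]$.

**Lemma 1** *If $0<\|r\|\le\beta$, then exactly one $\bar\theta\in[0,2]$ minimizes $\|r(\theta)\|$ over $\mathbb R$. The point $\bar z$ is positive, and*
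$$|1-\bar\theta|\,\|r\|\le5\|q\|,\qquad \|\bar r\|\le\Big(1-\tfrac12\min\Big\{1,\frac{\|r\|}{2\|q\|}\Big\}\Big)\|r\|. \tag{5}$$
*If $\bar q$ never vanishes, then every iterate after the starting point has $\|r\|=\beta$ and depends continuously on the starting point.*

*Proof* The curve $\gamma(\theta)=(1-\theta,\theta^2)$ bounds the strictly convex set $P=\{\xi:\xi_2\ge(1-\xi_1)^2\}$, which does not contain the origin. The inner normal $(2\theta,1)$ has scalar product $\theta(2-\theta)$ with $\gamma(\theta)$. Hence a ray from the origin can enter $P$ only at a point $\gamma(\theta)$ with $\theta\in[0,2]$. The seminorm $\|\xi_1r+\xi_2q\|$ therefore attains its minimum over $P$ on this arc.

If there were two minimizers on the arc, their midpoint would be an interior minimizer, and the minimum would be zero. Distinct points of the arc are linearly independent, so this would give $r=0$.

Positivity follows from $\bar x\bar s>0$ and $\bar x/x+\bar s/s=2e-\bar\theta r/(e+r)>0$. The first inequality in (5) follows from (3) and $\|\bar r\|\le\|r(1)\|=\|q\|$. The second follows by trying $\theta=\min\{1,\|r\|/(2\|q\|)\}$.

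Uniqueness makes $\bar z$ continuous where $r\ne0$, and boundedness of $\bar\theta$ does so at $r=0$. Finally, $\|\bar r\|<\beta$, so by (4) the number $(\theta^+)^2/(1-\theta^+)$ is the simple positive root of a quadratic. □

It is convenient to give the pair $(x_i,s_i)$ a positive integer *multiplicity* $n_i$. The $i$th term in every norm and scalar product, and in (2), is then multiplied by $n_i$.

**Lemma 2** *A run of Algorithm 1 on a $P_*(\kappa)$ problem with multiplicities is reproduced, with repeated coordinates, on an ordinary $P_*(\kappa)$ HLCP of dimension $\sum n_i$.*

*Proof* Replace the $i$th pair by $n_i$ pairs with equal $x$-components, and impose the original equations on the averages. For a direction, the products in the $i$th group sum to $n_iu_iv_i$, where $u_i,v_i$ are the averages. Their positive parts sum to at least $n_i\max\{u_iv_i,0\}$. Thus (2) holds. By uniqueness, the Newton directions at a point with repeated coordinates have repeated coordinates. □

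## 3 Cancellation of the corrector by the predictor

Fix an index $o$ of multiplicity one and a number $M\ge1$. We say that a direction has *amplitude* $A$ at $z$ if
$$\|(u/x,\,v/s)-A(e_o,-e_o)\|\le M.$$
For $|A|\ge1$ this implies
$$uv/\tau=-(1+r_o)A^2e_o+O(|A|). \tag{6}$$
In this section constants depend only on $\beta$ and $M$.

**Lemma 3** *Let $\|r\|=\beta$ and $r_o\le-1/M$, and put $\pi=-r_o(1+r_o)$. Suppose that the corrector direction has amplitude $A$, with $|A|$ sufficiently large.*

*(a) We have $\bar\theta\asymp A^{-2}$, $\|\bar r-r\|=O(A^{-2})$, and*
$$\beta^2-\|\bar r\|^2=2\pi\bar\theta^2A^2\,(1+O(1/|A|)).$$

*(b) Suppose also that, for some $\nu\ge1$, the direction $\bar w/\nu$ has amplitude $\bar A$ at $\bar z$, where $1/M\le-\bar A/A\le M$. Then*
$$\|z^+/z-e\|+\|r^+-r\|+\nu\theta^+=O(A^{-2}).$$

*Proof* By (6), $\|q\|\asymp A^2$ and $P:=\langle r,q\rangle=\pi A^2(1+O(1/|A|))$. Since $\bar\theta^2\|q\|\le2\beta$, we have $\bar\theta=O(1/|A|)$. The stationarity condition is
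$$(1-\bar\theta)\beta^2=(2\bar\theta-3\bar\theta^2)P+2\bar\theta^3\|q\|^2.$$
It gives first $\bar\theta=O(A^{-2})$ and then $2\bar\theta P=\beta^2+O(A^{-2})$. Consequently
$$\beta^2-\|\bar r\|^2=2\bar\theta\beta^2-2\bar\theta^2P+O(A^{-4})=2\bar\theta^2P+O(A^{-4}),$$
and (a) follows.

For (b), put $h=\nu\theta^+$, $\phi=h^2/(1-\theta^+)$ and $\hat q=\bar q/\nu^2$. By (4) and (6),
$$\beta^2-\|\bar r\|^2=2\phi\langle\bar r,\hat q\rangle+\phi^2\|\hat q\|^2,\qquad \langle\bar r,\hat q\rangle=\pi\bar A^2(1+O(1/|A|)).$$
Hence $\phi=O(A^{-4})$, $\theta^+\le h=O(A^{-2})$, and $r^+-\bar r=O(A^{-2})$. Comparison with (a) gives
$$h^2\bar A^2=\bar\theta^2A^2(1+O(1/|A|)).$$
The amplitudes have opposite signs, so $\bar\theta A+h\bar A=O(A^{-2})$. Therefore
$$x_o^+/x_o=\big(1+\bar\theta A+O(A^{-2})\big)\big(1+h\bar A+O(A^{-2})\big)=1+O(A^{-2}),$$
and similarly for $s_o$. The relative change in the other coordinates has norm $O(\bar\theta+h)$. □

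Each step moves $x_o$ by a relative amount of order $1/|A|$. The line searches make the two amounts agree to first order, whatever the ratio $|\bar A/A|$.

## 4 A family of worst-case problems

We first build a monotone problem whose central path bends at $N$ places, called sites. At each site we then attach one pair to which Lemma 3 can be applied with $A^2\asymp\kappa$.

### 4.1 Technical results

Given a central pair $(z^*,\tau^*)$ and a number $\nu\ge2$, we use the local coordinates
$$z=z^*(e+\zeta),\qquad \tau=\chi\tau^*,\qquad \chi=1-t/\nu.$$
Here $\zeta=(u,v)$ ranges over the directions divided by $z^*$. On this space define
$$J\zeta=u+v,\qquad B(\zeta,\zeta')=\tfrac12(uv'+u'v),\qquad J(\zeta)=J+2B(\zeta,\cdot).$$
Then $\|B(\zeta,\zeta')\|\le\|\zeta\|_\infty\|\zeta'\|\le\|\zeta\|\|\zeta'\|$, and the residual satisfies
$$\chi r=J\zeta+B(\zeta,\zeta)+te/\nu. \tag{7}$$
For a monotone problem $\|J^{-1}\|\le1$. We put
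$$\begin{aligned}w_1&=-J^{-1}e/\nu, & w_2&=-J^{-1}B(w_1,w_1),\\ w_3&=-2J^{-1}B(w_1,w_2),\qquad & w_\circ&=-J^{-1}B(w_2,w_2).\end{aligned} \tag{8}$$
The central path is $\zeta(t)=tw_1+t^2w_2+t^3w_3+\cdots$.

Our building block is a *box*, consisting of two pairs $(x,s)$ and $(x',s')$. The model box is
$$x+x'=2,\qquad s-s'=x-\alpha-t,\qquad xs=x's'=1.$$
Its solution is determined by $G(x):=x-1/x+1/(2-x)=\alpha+t$, with $x\in(0,2)$. The linear system
$$s\Delta x+x\Delta s=g,\qquad -s'\Delta x+x'\Delta s'=g',\qquad \Delta s-\Delta s'=\Delta x-d$$
has the solution
$$\Delta x=\frac{d+g/x-g'/x'}{H},\qquad H=1+\frac sx+\frac{s'}{x'}. \tag{9}$$
Let $X_k,S_k,S_k'$ be the $k$th Taylor coefficients of $x,s,s'$ with respect to $t$, regarded as functions of $x$. Let $X_\circ$ be the value of (9) for $d=0$, $g=-X_2S_2$, $g'=X_2S_2'$. Thus $X_1,X_2,X_3,X_\circ$ are the counterparts of (8) in the model.

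**Lemma 4** *There are $\xi_1,\dots,\xi_6\in(0,2)$ at which the values of the functions $1,x,X_1,X_2,X_3,X_\circ$ form a nonsingular matrix.*

*Proof* We have $d/dt=H^{-1}d/dx$, and $H^{-1}$ is a rational function with $H^{-1}\sim x^2$ as $x\to0$. Hence $X_k\sim x^{k+1}$. Moreover $S_2'=X_2/x'^2+X_1^2/x'^3\sim x^3/4$ and $S_2=S_2'+X_2\sim5x^3/4$, so $X_\circ\sim-5x^7/4$. The six functions have different orders at zero and are therefore linearly independent. □

Fix these points and put $\alpha_i=G(\xi_i)$. Let $D$ be a large integer, let $\nu\ge D$ and $1\le N\le\nu^2$ be integers, and put $\rho_j=\exp(-Dj/\nu)$ for all $j\ge1$.

The *core* problem has one pair $(x_0,s_0)$ of multiplicity $D\nu^2$, and $6N$ boxes whose pairs have multiplicity one. Its equations are
$$\begin{gathered}x_{ji}+x_{ji}'=2\rho_j,\qquad s_{ji}-s_{ji}'=x_{ji}-\alpha_i\rho_j+2\nu(x_0-\rho_j)\qquad(j\le N,\ i\le6),\\ s_0=x_0+\frac2{D\nu}\sum_{j,i}x_{ji}'.\end{gathered} \tag{10}$$
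It is strictly feasible. It is also monotone, since its directions satisfy
$$\langle u,v\rangle=D\nu^2u_0^2+\sum_{j,i}u_{ji}^2. \tag{11}$$
For any $j\ge1$, *zone $j$* is the part of its central path on which $|\log(x_0/\rho_j)|\le D/(2\nu)$.

**Lemma 5** *For large $D$ the following hold in zone $j$, with constants independent of $D,\nu,N,j$.*

*(a) $\tau=x_0^2(1+O(1/D))$ and $d\log x_0/d\log\tau=\frac12+O(1/D)$.*

*(b) For $p\le N$, $p\ne j$, the six numbers $x_{pi}/\rho_p$ differ by $O(D^{-2})$.*

*(c) Let $j\le N$ and $x_0=\rho_j$. Then $x_{ji}/\rho_j$ and its increments along $w_1,w_2,w_3,w_\circ$ differ by $O(D^{-1/2})$ from the values of $x,X_1,X_2,X_3,X_\circ$ at $\xi_i$.*

*Proof* For any box write $\underline x=\min\{x,x'\}$. On the central path, $|s-s'|\le\tau/\underline x$ and $1/H\le\underline x^2/\tau$.

For $p\le N$, $p\ne j$, let $d_p=\min\{D|j-p|,\nu\}\ge D$. Then
$$\nu|x_0-\rho_p|\ge\tfrac14d_p\max\{x_0,\rho_p\},\qquad \sum d_p^{-2}\le2,\qquad \sum d_p^{-1}\le2\nu.$$
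For large $D$, (10) shows that in a box of site $p$ the difference $s-s'$ has the sign of $x_0-\rho_p$ and modulus at least $d_px_0/4$. Hence
$$\underline x\le4\tau/(d_px_0). \tag{12}$$
For $p<j$ we have $x'=\underline x$, and for $p\ge j$ we use $x'\le2\rho_p$. This gives
$$0\le\tau-x_0^2=\frac{2x_0}{D\nu}\sum x'=O(\tau/D)+O(x_0^2/D^2),$$
which is the first part of (a). Summing over all boxes, we now get $\sum\underline x^2=O(x_0^2)$ and $\sum\underline x=O(\nu x_0)$.

Let a dot denote $-(\tau/\nu)\,d/d\tau$. By (9), each box satisfies $H\dot x=-2\nu\dot x_0-(s-s')/\nu$. The last equation of (10) then yields
$$\dot x_0\Big(1+\frac{s_0}{x_0}+\frac4D\sum\frac1H\Big)=-\frac{s_0}\nu-\frac2{D\nu^2}\sum\frac{s-s'}H.$$
The two sums are $O(1)$ and $O(\nu x_0)$. So $2\nu\dot x_0/x_0=-1+O(1/D)$, which completes (a).

For fixed $x_0$ and $\tau$, the bound (12) holds for every offset $\alpha$ between the $\alpha_i$. Since $\partial x/\partial\alpha=\rho_p/H=O(\rho_p/D^2)$, part (b) follows.

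For (c), the components of $w_1$ are $O(\underline x/x_0+1/\nu)$ in a box and $O(1/\nu)$ in the pair $0$. Thus $\|w_1\|_\infty$ and $\|B(w_1,w_1)\|$ are $O(1)$. Since $\|J^{-1}\|\le1$, the vectors $w_2,w_3,w_\circ$ have norm $O(1)$. Their components in the pair $0$ are therefore $O(1/(\nu\sqrt D))$.

Divide the variables of site $j$ by $\rho_j$. By (a), they are within $O(1/D)$ of those of the model. Their increments along $w_1$ solve (9) with $d=1+O(1/D)$ and $g,g'=O(1/\nu)$. Their increments along $w_2,w_3,w_\circ$ solve (9) with $d=O(D^{-1/2})$ and with $g,g'$ formed from earlier increments as in the model. Part (c) follows by applying (9) successively. □

By (10), $x_0$ tends to $0$ and to $\infty$ with $\tau$. By (a), there is thus a unique central pair $(z_j^*,\tau_j^*)$ with $x_0=\rho_j$. For large $D$,
$$D/\nu\le\log(\tau_j^*/\tau_{j+1}^*)\le3D/\nu. \tag{13}$$

### 4.2 The problems and their behavior near a site

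Let $\eta>0$ be small. A predictor step from $z_j^*$ to $t=\eta$ ends at $\zeta=\eta w_1$. The corrector direction at that point is
$$W_*=-\eta^2J(\eta w_1)^{-1}B(w_1,w_1)=\eta^2w_2+\eta^3w_3+O(\eta^4). \tag{14}$$
For $j\le N$ we choose an affine function $\ell_j(z)=1+\sum_i\gamma_{ji}x_{ji}/\rho_j$. Writing $\ell$ for its linear part in the local coordinates at $z_j^*$, we require
$$\sum_i\gamma_{ji}=0,\quad \ell_j(z_j^*)=0,\quad \ell w_1=0,\quad \ell W_*/\eta^2=0,\quad \ell w_3=-1,\quad \ell w_\circ=1. \tag{15}$$
The matrix of this system is within $O(D^{-1/2}+\eta)$ of the one in Lemma 4. So for large $D$ and small $\eta$ there is a solution with $\sum_i\gamma_{ji}^2\le\Gamma^2$, where $\Gamma$ is independent of all parameters. By Lemma 5(b) we can now fix $D$ so that
$$\ell_p\ge\tfrac12\quad\text{in every zone }j\ne p. \tag{16}$$

For $K\ge0$, the problem $\mathcal H$ consists of the core and $N$ *output* pairs $(y_j,y_j')$ of multiplicity one, with
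$$y_j-y_j'=K\rho_j\ell_j(z). \tag{17}$$

**Lemma 6** *The problem $\mathcal H$ is strictly feasible and is $P_*(\Gamma^2K^2/16)$. It becomes monotone when the variables $y_j'$ are multiplied by a small positive number. The vector $\bar q$ never vanishes.*

*Proof* Strict feasibility is clear. For a direction, let $\Sigma\ge0$ be the quantity (11). We have $\Delta y_j\Delta y_j'\ge-(\Delta y_j-\Delta y_j')^2/4$, so the output products sum to at least $-\Gamma^2K^2\Sigma/4$. The positive parts of the core products sum to at least $\Sigma$. This proves (2) and the claim about scaling.

If $\bar u\bar v=0$, then (11) and (10) give $\bar u_0=\bar v_0=0$. This contradicts the predictor equation. □

Fix a site $j$ and let $o$ be the index of its output. The remaining pairs form an HLCP of their own, which we call the *background*. From now on $\zeta,J,B,W_*$ and the vectors (8) refer to the background at $\tau_j^*$. Its residual is denoted by $\tilde r$. The core components of these vectors are unchanged, so (15) still holds. Unless marked by a subscript $\beta$, constants are absolute. In particular they do not depend on $\beta,\eta,K,\nu,N,j$.

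Suppose the relative components of a direction in output $p$ have sum $g$. By (17), they are
$$\pm\frac{K\rho_p\,\Delta\ell_p}{y_p+y_p'}+O(|g|). \tag{18}$$
For $p\ne j$, (16) gives $y_p+y_p'\ge K\rho_p/2$ at the central point. Also, $\Delta\ell_p$ involves only the boxes of site $p$. It follows that $\|J^{-1}\|\le C$ for the background. Moreover $\|e/\nu\|\le C$, $\|\ell\|\le C$, and $\|w_2\|\ge c$ by Lemmas 4 and 5(c).

The implicit function theorem therefore applies to (7) with uniform constants. There is an absolute $T\in(0,1/10)$ such that, for $|t|\le T$ and $\|\tilde r\|\le T$, the background point $\zeta$ is a smooth function of $(t,\tilde r)$. Its derivatives up to order four, and $J(\zeta)^{-1}$, are uniformly bounded. We take $T$ small enough for the estimates below, and then $\beta,\eta$ small compared with $T$.

The background parts of the corrector direction, and of the predictor direction per unit of $t$, are
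$$W=-\chi J(\zeta)^{-1}\tilde r,\qquad V=-J(\zeta)^{-1}(e+\tilde r)/\nu.$$
A corrector step $\theta$, and a predictor step that increases $t$ by $h$, replace $\tilde r$ respectively by
$$(1-\theta)\tilde r+\theta^2B(W,W)/\chi\qquad\text{and}\qquad \tilde r+h^2B(V,V)/\chi^+. \tag{19}$$

Let $f(t)=\ell\zeta(t)$ be the value of $\ell_j$ on the central path, and let $\omega=\eta+|t|$. By (14) and (15), $\ell w_2=\eta+O(\eta^2)$ and $f(t)=(\ell w_2)t^2-t^3+O(t^4)$, with the corresponding expansion for $f'$. Thus
$$f(t)\asymp\omega t^2,\qquad -f'(t)\asymp\omega|t|\qquad(-T\le t\le0). \tag{20}$$
Put $a=\|\tilde r\|$ and $a'=|\ell J^{-1}\tilde r|$. We have $\|\zeta\|+\|V-w_1\|\le C(|t|+a)$, and (7) gives
$$\chi\tilde r=J\big(\tfrac12(\zeta+\zeta(t))\big)(\zeta-\zeta(t)).$$
Hence
$$|\ell W|+|\ell\zeta-f(t)|\le C\big(a'+(|t|+a)a\big),\qquad \|W\|+|\ell V-f'(t)|\le Ca, \tag{21}$$
$$\|B(V,V)\|\asymp1,\qquad |\ell J^{-1}B(V,V)|\le C(\omega+a). \tag{22}$$

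By (18), the two full directions have amplitudes
$$A=\frac{\ell W}\varsigma,\qquad \bar A=\frac{\ell V}\varsigma,\qquad\text{where }\ \varsigma=\frac{y_j+y_j'}{K\rho_j}\asymp\frac1K+|\ell\zeta|. \tag{23}$$
Here $A$ is evaluated at the iterate and $\bar A$ at the corrected point. The predictor changes the residual by a vector whose norm lies between $\beta-\|\bar r\|$ and $2\beta$. So (18), (19) and (22) give
$$\|q\|\le C(\beta^2+A^2),\qquad c\sqrt{\beta-\|\bar r\|}\le h(1+|\bar A|)\le C\sqrt\beta. \tag{24}$$

**Lemma 7** *If $\beta$ is small, then for every $K\ge0$ each run that starts with $t\le-T/2$ has an iterate with $t\in[-T,-T/2]$.*

*Proof* Since $\tau$ tends to zero, one predictor step would otherwise cover this interval. Along it $\zeta$ is affine in $t$ and within $C\beta$ of $\zeta(t)$. This is impossible for small $\beta$, because
$$\zeta(-T)-2\zeta(-3T/4)+\zeta(-T/2)=T^2w_2/8+O(T^3).\qquad\square$$

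### 4.3 Steering a run into the cancellation

A *central run* is a run that starts on the central path. We first show that every central run has a very small background residual near $t=0$.

**Lemma 8** *There are absolute constants $C_0,C,c$ with the following property. Let $\beta$ and $\eta$ be small, let $K\ge K_0(\beta,\eta)$, and put*
$$\delta=\big(C_0\sqrt\beta/(K\eta)\big)^{1/2}.$$
*If an iterate of a central run has $|t|\le\delta$, then its corrected point satisfies $a\le C\delta^2$ and $\|\bar r\|\le(1-c)\beta$.*

*Proof* We choose a small absolute constant $c_0$. We then take $C_0$ so large, and $\beta$ so small, that $\lambda:=\sqrt\beta+1/C_0$ is small compared with $c_0$. The constants in Step 1 do not depend on these choices.

*Step 1: $-T\le t\le-\delta$.* We claim that every iterate in this range, and its successor, satisfies
$$E:=a+\frac{a'}\omega\le\Lambda(t):=c_0\sqrt\beta\Big(t^2+\frac1{K\omega}\Big). \tag{25}$$
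This holds at a central starting point. It also holds on $[-T,-T/2]$ for small $\beta$, since there $E\le C\beta/T$. By Lemma 7, it suffices to show that one iteration preserves (25).

For $|t|\ge\delta$ we have $\Lambda\le c_0\lambda t^2$. At any point satisfying (25), the estimates (20), (21) and (23) therefore give
$$\varsigma\asymp\omega t^2+1/K,\qquad |A|\le Cc_0\sqrt\beta,\qquad |\ell V|\asymp\omega|t|.$$
If $r=0$, the corrector does nothing. Otherwise $\|r\|=\beta$ and $\|q\|\le C(\beta+c_0^2)\beta$, so $|1-\bar\theta|\le1/20$ by (5). In either case (19) yields
$$\bar E\le E/20+Ca^2/\omega\le\Lambda/10.$$
The corrected point thus satisfies (25), and (24) gives
$$h\le\frac{C\Lambda}{c_0|t|}\le C\lambda|t|.$$
In particular $h\le|t|/4$, so $\omega^+\ge\omega/2$ and $\Lambda(t+h)\ge\Lambda(t)/2$. Multiplying the two bounds on $h$ gives $h^2\le C\lambda\Lambda/c_0$. By (19) and (22),
$$E^+\le2\bar E+Ch^2\le(1/5+C\lambda/c_0)\Lambda\le\Lambda/2.$$
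This proves the claim.

*Step 2: $|t|\le\delta$.* For large $K$ we have $\delta\le\eta$. Put $F=a+a'/\eta$. By Step 1, the first iterate in this range has $F\le2\delta^2$. By (19) and (22), there is an absolute $C_1$ such that a predictor step taken with $|t|,a\le\eta$ increases $F$ by at most $C_1h^2$.

We show by induction that each iteration begun in this range increases $F$ by at most $(C_1+1)h^2$. The earlier steps within the range have total length at most $2\delta$, so the induction hypothesis gives $F\le(4C_1+6)\delta^2$.

By (21) and (23), $|A|\le CK\eta\delta^2\le C\sqrt\beta$. Hence $\|q\|\le C\beta$, and (5) gives $\|\bar r\|\le(1-c)\beta$. Since $|1-\bar\theta|\le1$, the corrector increases $F$ by at most $C\delta^4/\eta$.

At the corrected point $|\ell V|\le C\eta\delta$, so $|\bar A|\le C\sqrt\beta/\delta$. Then (24) gives $h\ge c\delta$. For large $K$ it follows that $C\delta^4/\eta\le\min\{h^2,\delta^2\}$. This completes the induction and proves both assertions. □

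If $\ell V=0$ at a corrected point covered by Lemma 8, then (24) gives $h\ge c_1\sqrt\beta$ with an absolute constant $c_1$. We now fix
$$\eta=c_1\sqrt\beta/3.$$
Below, $\beta\le\beta_0$ for a small absolute $\beta_0\le1/10$, and $K\ge K_0(\beta)$. We write $(t_k,\zeta_k)$ for the local coordinates of the $k$th iterate.

**Proposition 1** *Suppose that the central run starting at the parameter value $\tau_0$ has $t_k\le-\delta$. Then some central run starting at a value at most $\tau_0$ has*
$$t_{k+1}=\eta,\qquad \zeta_{k+1}=\eta w_1+O_\beta(1/K).$$

*Proof* Move the starting point along the central path until it reaches $t=\delta$. For this last starting point $t_k\ge\delta$. By Lemmas 1 and 6, there is an interval of starting points on which $t_k$ stays in $[-\delta,\delta]$ and takes the values $-\delta$ and $\delta$ at the two ends.

On this interval, Lemma 8, (21) and $\delta^2=O_\beta(1/K)$ show that at the $k$th corrected point
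$$a=O_\beta(1/K),\qquad \varsigma=O_\beta(1/K),\qquad \ell V=2(\ell w_2)t_k+O_\beta(1/K).$$
Together with (23) and (24), this gives
$$h\ge\eta/2\quad\Longrightarrow\quad t_k=O_\beta(1/K). \tag{26}$$

At both ends $|t_k|=\delta$, which has order $K^{-1/2}$. So there $h<\eta/2$ and $t_{k+1}<\eta$. Also, $\ell V$ has opposite signs at the two ends, and hence vanishes in between. At such a point $h\ge3\eta$ and $t_{k+1}>\eta$.

By continuity, $t_{k+1}=\eta$ for some starting point in the interval. For that point (26) applies, so $\bar\zeta_k$, $V-w_1$ and $h-\eta$ are all $O_\beta(1/K)$. □

**Proposition 2** *An iterate with $\|r\|=\beta$, $t=\eta$ and $\zeta=\eta w_1+O_\beta(1/K)$ is followed by at least $c_\beta K^2$ iterates with $t\le2\eta$.*

*Proof* At this iterate $W=W_*+O_\beta(1/K)$. By (15), both $\ell\zeta$ and $\ell W$ are $O_\beta(1/K)$. Thus $A$ and $\|q\|$ are $O_\beta(1)$. By (5), $\|\bar r\|\le\beta-c_\beta$, and hence $\bar\theta\ge c_\beta$.

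The derivative of $\frac12\|r(\theta)\|^2$ at $\theta=2$ equals $\|4q-r\|^2$. This is at least $c_\beta$, because the background part of $r$ has norm at least $c\eta^2$ and that of $q$ at most $C\eta^4$. The second derivative is $O_\beta(1)$ on $[0,2]$, so $\bar\theta\le2-c_\beta$.

The corrected point is within $O_\beta(1/K)$ of $\hat\zeta=\eta w_1+\bar\theta W_*$, and $\ell\hat\zeta=0$. We compute the two directions at $(\eta,\hat\zeta)$. Put $\hat J=J(\hat\zeta)$ and $U=w_1+2W_*/\eta$. By (8) and (14),
$$J(\eta w_1)U=-e/\nu,\qquad \hat J=J(\eta w_1)+2\bar\theta B(W_*,\cdot).$$
Using these identities and (19), we obtain
$$W=(1-\bar\theta)W_*-\bar\theta(2-\bar\theta)\hat J^{-1}B(W_*,W_*),\qquad V=U-2\bar\theta\hat J^{-1}B(W_*,U)+\frac W{\nu\chi}.$$
Now (8), (14) and (15) give
$$\ell W=\bar\theta(2-\bar\theta)\eta^4(1+O(\eta)),\qquad \ell V=-\bar\theta\eta^2(1+O(\eta)).$$
Since $V$ and $W$ are Lipschitz functions of $(t,\zeta)$, there is a ball $\mathcal B$ of radius $c_\beta\le\eta$ around $(\eta,\hat\zeta)$ on which
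$$\ell W\ge c_\beta,\qquad \ell V\le-c_\beta. \tag{27}$$

In the predictor step that follows, $|\bar A|$ has order $K$, so $h=O_\beta(1/K)$. This step changes $\tilde r$ by $O_\beta(K^{-2})$ and restores $\|r\|=\beta$. Hence $(r_o^+)^2\ge\bar r_o^2+c_\beta$. By (6) it decreases $r_o$, so $r_o^+\le-c_\beta$. The new iterate is within $O_\beta(1/K)$ of the center of $\mathcal B$, and $\varsigma$ still has order $1/K$.

Consider the following iterates for as long as they stay in the ball of half the radius, with $\varsigma$ and $r_o$ within a factor two of these values. By (23) and (27), Lemma 3(a) applies with $A$ of order $K$. The corrected point then lies in $\mathcal B$, so Lemma 3(b) applies, with $\nu\chi$ in place of $\nu$. Each iteration therefore changes $t$, $\zeta$, $r_o$ and $\log\varsigma$ by $O_\beta(K^{-2})$. At least $c_\beta K^2$ iterations pass before one of the conditions fails. □

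### 4.4 Iteration complexity

**Theorem 1** *There are an absolute constant $n_0$ and, for each $\beta\in(0,1)$, constants $c(\beta),C(\beta)>0$ with the following property. For all $\kappa\ge0$, $n\ge n_0$ and $L\ge1$ there are a $P_*(\kappa)$ HLCP of dimension $n$ and a central pair $(z^0,\tau_0)$ such that:*

*(i) Algorithm 1, started at $z^0$, needs at least*
$$c(\beta)\,(1+\kappa)\min\{\sqrt nL,\ n\}$$
*iterations to reduce the gap by the factor $e^{-L}$.*

*(ii) The neighborhood of radius $\beta$ contains a polygonal line from $(z^0,\tau_0)$ to the central pair with $\tau=e^{-L}\tau_0$ that has at most $C(\beta)\sqrt nL\log(2+\kappa)$ segments.*

*(iii) A positive diagonal scaling of $s$ makes the problem monotone.*

*Proof* Multiplying all multiplicities by $\lceil1/\beta_0\rceil^2$ has the same effect as dividing $\beta$ by $\lceil1/\beta_0\rceil$. So we may assume $\beta\le\beta_0$, at the cost of an absolute factor in the dimension. Extra pairs with the equation $s_i=1$ keep zero residual in a central run and do not affect it. The multiplicities of $\mathcal H$ sum to at most $(D+13)\nu^2$. By Lemma 2, for $n\ge n_0$ we can therefore realize $\mathcal H$ in dimension exactly $n$ with
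$$\nu\asymp\sqrt n,\qquad \nu\ge6D,\qquad N=\min\{\nu^2,\lfloor\nu L/(6D)\rfloor\},\qquad K=4\sqrt\kappa/\Gamma.$$
Lemma 6 shows that the problem is $P_*(\kappa)$ and proves (iii).

We consider central runs with $\tau_0\le\tau_1^*(1+T/\nu)$. By (13), the windows $|t|\le T$ of the sites are disjoint and occur in the order $1,\dots,N$. Until a run has passed the last window, its gap is at least
$$(1-\beta)\exp(-3DN/\nu)\ge0.9\,e^{-L/2}>e^{-L}$$
times the initial gap.

If $K<K_0(\beta)$, we start at the beginning of the first window. By Lemma 7 the run has an iterate in each window. This proves (i), since $\kappa$ is bounded in terms of $\beta$.

Let $K\ge K_0(\beta)$. We claim that for each $j\le N$, one of these runs has an iterate of index at least $jc_\beta K^2$ that has not passed window $j$. Suppose this holds for $j-1$. For $j=1$, use instead the starting point at the beginning of the first window. In the coordinates of site $j$, that iterate has $t\le-T\le-\delta$. Propositions 1 and 2 then give a run with at least $c_\beta K^2$ further iterates satisfying $t\le2\eta\le T$. This proves the claim, and $j=N$ gives (i). The run changes at each stage of the induction; only the iteration index is carried forward.

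For (ii) we bound the length $\int\|d\log z\|$ of the central path between $\tau_0$ and $e^{-L}\tau_0$. The core and the extra pairs are monotone, so they contribute at most $\sqrt nL$. By (16) and (18), the outputs outside their own zones together contribute $O(\sqrt nL)$.

Inside zone $j$, the numbers $\log y_j$ and $\log y_j'$ are
$$\tfrac12\log\tau\pm\operatorname{arsinh}(K\Phi/2),\qquad \Phi=\rho_j\ell_j/\sqrt\tau.$$
Regard $\Phi$ as a function of $\nu\log(\tau_j^*/\tau)\in[-2D,2D]$, an interval that covers the zone. Apply the implicit function theorem to (7) at the central points of the core. It shows that $\Phi$ is analytic and uniformly bounded on a fixed complex neighborhood of this interval.

Moreover $\Phi=0$ at $t=0$, and $\Phi\ge c$ at $t=-T$ by (20). So no sequence of such functions has a constant limit. By the theorems of Montel and Hurwitz, $\Phi'$ has a uniformly bounded number of zeros on the interval. Output $j$ thus contributes $O(\log(2+K))$ in its zone, and the total length is $O(\sqrt nL\log(2+\kappa))$.

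On the chord between two central pairs, $x(\theta)s(\theta)-\tau(\theta)e=-\theta(1-\theta)\Delta x\Delta s$. Hence chords of arcs of length at most $\sqrt\beta/4$ lie in the neighborhood, and (ii) follows. □

Combining (i) with [7, Corollary 1], we obtain the following result.

**Corollary 1** *Fix $\beta\in(0,1)$. For $\kappa\ge0$, $n\ge n_0$ and $1\le L\le\sqrt n$, the worst-case number of iterations of Algorithm 1 on $P_*(\kappa)$ problems is $\Theta((1+\kappa)\sqrt nL)$. This remains true if only central starting points are allowed.*

## 5 Explicit examples

If the starting point may lie on the boundary of the neighborhood, Lemma 3 applies from the first iteration. In this section $\hat u=u/x$ and $\hat v=v/s$. Their sum $g$ equals $-r/(e+r)$ for the corrector and $-e$ for the predictor.

Our first example uses a test matrix from [7, Lemma 9], where it is shown to be $P_*(\kappa)$. The iteration counts reported there grow slowly with $\kappa$, if at all.

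**Proposition 3** *Let $K=\sqrt{1+4\kappa}$, $r^0=\beta(-1,-1,2)/\sqrt6$, and*
$$Q_3=\begin{pmatrix}0&K^2&0\\-1&0&0\\0&0&1\end{pmatrix},\qquad x^0=(1,1/K,1),\qquad s^0=\frac{e+r^0}{x^0}.$$
*On the problem $s=Q_3(x-x^0)+s^0$, Algorithm 1 started at $(x^0,s^0)$ needs at least $c(\beta)\kappa$ iterations to halve the gap.*

*Proof* We may assume that $K$ is large. Initially $\tau=1$ and $\|r\|=\beta$. With $\alpha=Kx_2/s_1$ and $\alpha'=Kx_1/s_2$, the Newton equations give
$$\hat u_1=\frac{g_1-\alpha Kg_2}{1+\alpha\alpha'},\qquad \hat u_2=\frac{g_2+\alpha'g_1/K}{1+\alpha\alpha'}.$$
Suppose that $\|z/z^0-e\|_\infty\le1/4$ and $\|r-r^0\|\le\beta/5$. Then $\alpha$ and $\alpha'$ have order one, and $r_1,r_2\le-\beta/5$. So $g_2$ is positive for the corrector and negative for the predictor. For $o=1$, the two amplitudes have order $K$ and opposite signs. By Lemma 3, these conditions persist for $c(\beta)K^2$ iterations. □

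We finally consider the two problems with the linear equations
$$x_1-s_1=x_2-\lambda x_3,\qquad x_2+x_3=1,\qquad s_2=s_3,\qquad x_4=s_4, \tag{R}$$
$$x_1-x_4=x_2-\lambda x_3,\qquad s_1+s_4=1,\qquad x_2=s_2,\qquad x_3=s_3. \tag{C}$$
Problem (R) is row sufficient. Indeed, the products in the definition are $-y_1^2$, $(y_2-y_1)y_3$, $-(y_2+\lambda y_1)y_3$ and $-y_4^2$, and they vanish if they are all nonnegative. Problem (C) is column sufficient, since $uv\le0$ forces $u_2=u_3=0$ and then $u_1v_1=-u_4v_4$. Both problems are block triangular with monotone diagonal blocks. So the Newton systems are nonsingular, and solving block by block gives a unique strictly feasible point with any prescribed positive products $xs$.

The *method of order $m$* is Algorithm 3 of [7] with $\sigma=0$ and a feasible start. It has the same corrector as Algorithm 1. Its predictor follows the Taylor polynomial of degree $m$ of the feasible curve $x(\theta)s(\theta)=(1-\theta)\bar x\bar s$, with parameter $(1-\theta)\tau$, until it first leaves the neighborhood. For $m=1$ it is Algorithm 1. On a fixed sufficient problem it needs $O(L)$ iterations [7, Theorem 6].

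**Theorem 2** *Let $\beta\in(0,1)$ and $m\ge1$. For each of (R) and (C) there are a value of $\lambda$ and a feasible starting point in the neighborhood with the following property. As $L\to\infty$, the number of iterations that the method of order $m$ needs to reduce the gap by the factor $e^{-L}$ is $e^{\Theta(L)}$ if $m=1$, and $\Theta(L^{(m+1)/(m-1)})$ if $m\ge2$.*

*Proof* Let $I=\{4\}$ for (R) and $I=\{1,2,3\}$ for (C). Put $\Sigma=\sum_{i\in I}r_i(1+r_i)$ and $\pi=-r_1(1+r_1)$. We choose $r^0$ with $e^Tr^0=0$, $\|r^0\|=\beta$ and
$$r_1<0,\qquad r_3<r_2,\qquad 0<\Sigma<\pi/16. \tag{28}$$
To see that this is possible, note that $\Sigma$ equals $r_4+r_4^2$ for (R) and $\beta^2-r_4-r_4^2$ for (C). At the nonnegative root $r_4$, the vector $(r_1,r_2,r_3)$ ranges over a circle of positive radius, and its mean is nonpositive. Take a point of this circle with $r_1<r_3<r_2$, and perturb $r_4$ so that $\Sigma$ becomes slightly positive.

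The ratio $x_2/x_3$ depends only on $r$. Put $\ell=x_2/x_3-\lambda$, and choose $\lambda$ so that the initial value $\ell_0$ is small and positive. Start with residual $r^0$ and $\tau_0=\ell_0^6$. We analyze an iteration at which $r$ is close to $r^0$, $0<\ell\le\ell_0$ and $\tau\le\ell^6$. Constants depend on $\beta,m,r^0$, and $o(1)$ refers to $\ell_0\to0$.

In (R) we have $x_3\asymp1$ and $s_1/x_1=O(\tau/\ell^2)$. In (C) we have $x_3\asymp\sqrt\tau$, and both $s_1$ and $x_4/x_1$ are $O(\sqrt\tau/\ell)$. These small quantities are all $O(\ell^2)$, so $x_1=x_3\ell(1+O(\ell^2))$ in both problems.

*Corrector.* The relative components of pairs 2 and 3 are bounded. The difference $\hat u_2-\hat u_3$ equals $g_2-g_3$ in (R) and $(g_2-g_3)/2$ in (C), so it is at most $-c$. The remaining equations show that the direction has amplitude
$$A=\frac{x_2}{x_3}\cdot\frac{\hat u_2-\hat u_3}{\ell}$$
for $o=1$. Put $\psi=\bar\theta|A|$. Lemma 3(a), which does not use sufficiency, gives
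$$\psi\asymp\ell,\qquad \bar\ell=\ell\big(1-\psi(1+o(1))\big),\qquad \beta^2-\|\bar r\|^2=2\pi\psi^2(1+o(1)).$$

*Predictor.* Along the curve $xs=(1-\theta)\bar x\bar s$, the variables $x_2$ and $x_3$ are multiplied by the same function of $\theta$. Hence $\ell^+=\bar\ell$.

The size estimates above hold on this curve for complex $|\theta|\le1/2$, as one sees by solving the first equation for $x_1$ by contraction. Up to factors $1+O(\ell^2)$, both members of a pair in $I$ are therefore multiplied by $\sqrt{1-\theta}$. In every other pair, one member is constant and the other is multiplied by $1-\theta$.

Let $-b_m<0$ be the coefficient of $\theta^{m+1}$ in $\sqrt{1-\theta}$. By Cauchy's estimates, the residual along the Taylor polynomial is
$$\bar r+\theta^{m+1}\Big(2b_m\sum_{i\in I}(1+\bar r_i)e_i+O(\theta+\ell^2)\Big).$$
The first exit from the neighborhood thus occurs at
$$(\theta^+)^{m+1}=\frac{\pi\psi^2}{2b_m\Sigma}\,(1+o(1)). \tag{29}$$

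*Induction.* We have $\theta^+\ge7\psi$. For $m=1$ this follows from $b_1=1/8$ and (28), and for $m\ge2$ from the smallness of $\psi$. So the inequality $\tau\le\ell^6$ is preserved. Moreover $\|r^+-r\|=O(\ell^2)=O(\ell-\ell^+)$, so the total change of $r$ is $O(\ell_0)$. If $\ell_0$ is small enough, our assumptions therefore hold at every iteration.

From $\ell_k-\ell_{k+1}\asymp\ell_k^2$ we get $\ell_k\asymp1/k$ for large $k$. By (29), $\theta_k^+\asymp k^{-2/(m+1)}$. Summation gives
$$\log\frac{\tau_0}{\tau_k}\asymp\begin{cases}\log k,&m=1,\\ k^{(m-1)/(m+1)},&m\ge2.\end{cases}$$
Since the gap is comparable to $\tau_k$, the theorem follows. □

## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
2. Cottle, R.W., Pang, J.S., Venkateswaran, V.: Sufficient matrices and the linear complementarity problem. Linear Algebra Appl. **114/115**, 231–249 (1989)
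3. de Klerk, E., E.-Nagy, M.: On the complexity of computing the handicap of a sufficient matrix. Math. Program. **129**, 383–402 (2011)
4. Deuflhard, P.: Newton Methods for Nonlinear Problems. Springer, Berlin (2004)
5. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
6. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
7. Gurtuna, F., Petra, C., Potra, F.A., Shevchenko, O., Vancea, A.: Corrector-predictor methods for sufficient linear complementarity problems. Comput. Optim. Appl., doi:10.1007/s10589-009-9263-4 (2009)
8. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Comput. Sci., vol. 538. Springer (1991)
9. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
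10. Miao, J.: A quadratically convergent $O((1+\kappa)\sqrt nL)$-iteration algorithm for the $P_*(\kappa)$-matrix linear complementarity problem. Math. Program. **69**, 355–368 (1995)
11. Mizuno, S., Todd, M.J., Ye, Y.: On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res. **18**, 964–981 (1993)
12. Mut, M., Terlaky, T.: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes. Optimization Online (2014)
13. Stoer, J., Wechs, M.: Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity. Math. Program. **83**, 407–423 (1998)
14. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
15. Väliaho, H.: $P_*$-matrices are just sufficient. Linear Algebra Appl. **239**, 103–108 (1996)
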